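# A minimum principle for mean-field forward-backward stochastic differential equation with noisy observation of the backward state

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control of a linear mean-field forward-backward stochastic differential equation on a fixed probability space. The observation drift is linear in the whole state $(x,y,z)$ and its mean, so future controls can affect the present observation. We assume that $z$ is observed through at most one linear combination of its rows. We also assume that the optimal control is regular: either controls do not enter the observed part of the decomposed backward equation, or the optimal control enters it through a bounded term and has moments of all orders. We prove a Pontryagin minimum condition for an arbitrary Borel control domain. It contains the necessary condition of Wang, Xiao and Xing, and its Hamiltonian has a new term measuring the effect of the control on earlier information. A linear-quadratic example shows that this term cannot be omitted. We also prove that the weak and strong problems have the same value over regular controls, and that the underlying approximation theorem fails without the boundedness requirement.

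## 1 Introduction

### 1.1 Notation

Fix $T>0$. On $(\Omega,\mathscr F,\mathbb P)$, let $\xi$ be an $\mathbb R^n$-valued random variable with moments of all orders. Let $B=(w,\tilde w)$ be an independent Brownian motion in $\mathbb R^{d_1+d_2}$, and let $(\mathscr F_t)$ be the augmented filtration generated by $\xi$ and $B$. All processes are progressively measurable. A process is *adapted to* a continuous process $O$ if it equals, $dt\times d\mathbb P$-a.e., a predictable functional of $O$. The augmented filtration of $O$ is $\mathscr F^O_t$.

For an $m\times(d_1+d_2)$ matrix $z$ with columns $z^j$, the last $d_2$ columns form $\tilde z$. For a family of matrices $\gamma=(\gamma^j)$, we write $\gamma z=\sum_j\gamma^jz^j$, and $\gamma^\top k$ is the matrix with columns $(\gamma^j)^\top k$. The $L^{\mathfrak p}$ norm is $\|\cdot\|_{\mathfrak p}$. Integrals without limits are over $[0,T]$, and the constant $C$ may change between lines. For a process $A$ and a pair $X=(\eta,\zeta)$, put

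$$[A]_1=\sup_t\Big\|\mathbb E\Big[\int_t^T|A_r|dr\,\Big|\,\mathscr F_t\Big]\Big\|_\infty,\qquad [A]_2=\big[|A|^2\big]_1^{1/2},$$

$$N_t(X)=\sup_{t\le r\le T}|\eta_r|+\Big(\int_t^T|\zeta_r|^2dr\Big)^{1/2},\qquad \|X\|_*=\big\|\sup_t|\eta_t|\big\|_\infty+[\zeta]_2 .$$

### 1.2 Motivation

In the asset-liability model of Wang, Xiao and Xing [1], a firm learns about its cash balance $x^v$ from its stock price. Prices also respond to prospects. Suppose that the market values the firm by the recursive utility

$$y^v_t=\mathbb E\Big[x^v_T+\int_t^T\big(\beta_ry^v_r+\psi(r,v_r)\big)dr\,\Big|\,\mathscr F_t\Big],$$

and that the logarithm of the price satisfies

$$dY^v_t=(f_tx^v_t+F_ty^v_t+g_t)dt+d\tilde w_t .$$

What the firm will do after time $t$ now changes what it sees at time $t$. A strategy therefore has an informational value in addition to its direct cost.

### 1.3 Problem statement

The state satisfies the forward-backward stochastic differential equation (FBSDE)

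$$\begin{cases}
dx^v=\big(ax^v+\bar a\,\mathbb Ex^v+b(t,v)\big)dt+c\,dw,\\
-dy^v=\big(\alpha x^v+\bar\alpha\,\mathbb Ex^v+\beta y^v+\bar\beta\,\mathbb Ey^v+\gamma z^v+\bar\gamma\,\mathbb Ez^v+\psi(t,v)\big)dt-z^vdB,\\
x^v_0=\xi,\qquad y^v_T=\rho x^v_T+\bar\rho\,\mathbb Ex^v_T,
\end{cases}\tag{1}$$

with $y^v$ in $\mathbb R^m$. The observation starts from zero and satisfies

$$dY^v=\big(fx^v+\bar f\,\mathbb Ex^v+Fy^v+\bar F\,\mathbb Ey^v+Gz^v+\bar G\,\mathbb Ez^v+g(t,v)\big)dt+d\tilde w.\tag{2}$$

A deterministic noise matrix $h$, with $h$ and $h^{-1}$ bounded, is covered by passing to $\int_0^\cdot h^{-1}dY^v$. The cost is

$$J[v]=\mathbb E\Big[\int l(t,x^v_t,\mathbb Ex^v_t,v_t)dt+\phi(x^v_T,\mathbb Ex^v_T)+\varphi(y^v_0)\Big].\tag{3}$$

We seek a necessary condition for a minimizer among controls $v$ adapted to $Y^v$.

### 1.4 Brief historical retrospect and contribution of this paper

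One approach to partial observation splits the observation into an uncontrolled part and a part known to the controller. It goes back to Bensoussan [2] and was carried to FBSDEs by Wang, Wu and Xiong [3]. With it, [1, Theorem 3.1] gives a variational inequality for (1)–(3) when $F=\bar F=G=\bar G=0$ and the control domain is convex. Section 2 of [1] lists independence of the observation from the backward state among the restrictions of the method, and asks about more general equations.

A second approach uses Girsanov's transformation; see Li and Tang [4] and Wang, Wu and Xiong [5]. Meng, Shi and Tang [6] and Nie and Yan [7] apply it to nonlinear mean-field FBSDEs observed through the forward state. Zheng and Shi [8] allow $(y,z)$ in the observation of their general model, but remove this dependence before deriving their global maximum principle. Bounded observation drifts containing $(y,z)$ do occur, for instance in Shi and Wu [9]. To our knowledge, in those formulations the state is computed under the reference measure before the measure is changed. In (1)–(2) the backward equation holds under the physical measure, and the change of measure makes it quadratic.

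In discrete-time economic models, Svensson and Woodford [10] showed that forward-looking observations destroy the separation principle. Lubik, Matthes and Mertens [11] found indeterminacy in such models.

Under the assumptions of Section 2, including the restriction (A3) on $G$, we obtain the following.

- Theorem 3.1 is a minimum condition for regular optimal controls, with $F$ and $G$ of any size and no convexity of the control domain. For $F=G=0$ every control is regular, and the theorem implies [1, Theorem 3.1].
- Theorem 2.1 approximates the cost of every regular weak control by costs of admissible controls. Delaying a control, as in [1,2], no longer makes it admissible, so a different argument is needed.
- Example 2.1 shows that Theorem 2.1 needs the boundedness in the definition of regularity. Section 4 shows that the condition of [1] is false for $F\ne0$.

Our state equation is linear, so these results do not contain the nonlinear ones cited above. The process $\tilde Q-\tilde z^\top k$ below is familiar from [5,6]; the new step is its feedback through the backward equation. Our estimates use BMO methods [12,13], the triangular structure studied by Jackson and Žitković [14], and a small-data iteration in the manner of Tevzadze [15]. Bounding a martingale integrand through a Lipschitz estimate is also a known device; see Cheridito and Nam [16].

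Section 2 formulates the problem, Section 3 proves the minimum condition, and Section 4 solves a linear-quadratic (LQ) case. Section 5 concludes. Technical proofs are in the Appendix.

## 2 Problem formulation and preliminary

The following assumptions hold throughout.

**(A1)** The matrix coefficients are deterministic, Borel and bounded. The control domain $U$ is a nonempty Borel subset of a Euclidean space. The functions $b,\psi,g$ are Borel. Moreover $b,\psi$ are continuous in $\nu\in U$ with $|b|+|\psi|\le C(1+|\nu|)$, and $g(\cdot,v_\cdot)\in L^2(0,T)$ whenever $v\in L^2(0,T;U)$.

**(A2)** The function $l$ is Borel, continuous in $(x,\bar x,\nu)$, and $C^1$ in $(x,\bar x)$. The functions $\phi,\varphi$ are $C^1$. All three have at most quadratic growth, and the indicated derivatives have at most linear growth, uniformly in $t$.

**(A3)** There is a unit vector $\mathbf e\in\mathbb R^m$ with $G^j_t=G^j_t\mathbf e\mathbf e^\top$ for all $j,t$.

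Assumption (A3) is automatic if $m=1$ or $G=0$. In [1] the bound on $\varphi_y$ is printed with $|y|^2$; we read it as linear growth, in accordance with the square integrability of the adjoint process asserted there.

A *control* is a $U$-valued process with $\mathbb E\int|v|^2dt<\infty$. For each control, (1) has a unique square-integrable solution, by the usual contraction argument for mean-field equations [17].

We now isolate the part of the backward state that can reach the observation. Let $V\subset\mathbb R^m$ be the smallest subspace that contains the ranges of all $F_t^\top,(G_t^j)^\top$ and is invariant under all $\beta_t^\top,(\gamma_t^j)^\top$. Let $\pi$ be the orthogonal projection on $V$. Then

$$F=F\pi,\qquad G^j=G^j\pi,\qquad \pi\beta=\pi\beta\pi,\qquad \pi\gamma^j=\pi\gamma^j\pi .$$

Define $\Pi$ and $\theta$ by

$$\dot\Pi+\Pi a+\beta\Pi+\alpha=0,\quad \Pi_T=\rho,\qquad \theta(t,\nu)=\pi\big(\Pi_tb(t,\nu)+\psi(t,\nu)\big).$$

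For $X=(\eta,\zeta)$ write $\mathcal LX=\pi(\beta\eta+\gamma\zeta)$ and $SX=F\eta+G\zeta$. Let $X^v=(\eta^v,\zeta^v)$ solve

$$-d\eta=(\mathcal LX+\vartheta)dt-\zeta\,dB,\qquad\eta_T=0,\tag{4}$$

with input $\vartheta_t=\theta(t,v_t)$. Itô's formula for $\pi(y^v-\Pi x^v)$ and uniqueness show that $\pi y^v-\pi\Pi x^v-\eta^v$ is deterministic and that $\pi z^v=\pi\Pi(c,0)+\zeta^v$. In particular $\pi\tilde z^v=\tilde\zeta^v$.

Let $dx^0=ax^0dt+c\,dw$ with $x^0_0=\xi$, and put $f^0=f+F\Pi$. Then

$$Y^v_t=\bar Y^v_t+\int_0^tD^v_rdr,\qquad \bar Y^v_t=\int_0^t(f^0x^0+SX^v)dr+\tilde w_t.\tag{5}$$

Here $D^v$ is the sum of $f^0(x^v-x^0)$, $g(t,v_t)$ and a deterministic square-integrable function. Since $x^v-x^0$ solves an ordinary differential equation driven by $b(t,v_t)$, the value $D^v_t$ is determined by the path of $v$ up to time $t$. The term $SX^v$, absent in [1], is controlled but is in general unknown to the controller.

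**Definition 2.1.** A control $v$ is *admissible* if it is adapted to $Y^v$. If $\theta\equiv0$, every control is called *regular*. Otherwise $v$ is *regular* if $\theta(t,v_t)$ is bounded and $\int|v|^2dt$ has moments of all orders.

Bounded controls are regular. If $F=G=0$, then $V=\{0\}$ and $\theta\equiv0$.

**Problem (MFC).** Minimize $J[v]$ over admissible controls.

The proofs use two auxiliary classes of controls. For an $\mathbb R^{d_2}$-valued process $e$ with $[e]_2<\infty$, the *tilt by $e$* replaces $(\mathbb P,B)$ with

$$\mathbb P^e=\mathcal E\Big(\int e^\top d\tilde w\Big)_T\cdot\mathbb P,\qquad B^e=\Big(w,\ \tilde w-\int_0^\cdot e\,dt\Big),$$

where $\mathcal E$ is the stochastic exponential. Any pair obtained in this way is a *basis*. On a basis, $B^e$ is a Brownian motion with the martingale representation property, so all the preceding definitions make sense there. Successive tilts add, and they leave $x^0$ and the law on $\mathscr F_0$ unchanged.

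**Definition 2.2.** A control $v$ on a basis is *weak* if there is a process $D$, with $\int|D|^2dt<\infty$ a.s., such that both $v$ and $D$ are adapted to $O=\bar Y^v+\int_0^\cdot D\,dt$.

It is *simple* if $v_t=\mathfrak v(t,\bar Y^v_{t_1},\dots,\bar Y^v_{t_N})$ for a grid $0=t_0<\dots<t_N=T$ and a finitely valued Borel function $\mathfrak v$ with two properties. On $(t_i,t_{i+1}]$ it depends only on $t$ and the first $i$ samples, and

$$\operatorname{Leb}\{t:\mathfrak v(t,o)\ne\mathfrak v(t,o')\}\le C|o-o'|.\tag{6}$$

Admissible controls always live on the original basis. By (5) they are weak, with $O=Y^v$.

**Theorem 2.1.** *Under (A1)–(A3), the cost of any regular weak control is a limit of costs of simple admissible controls. Hence regular weak controls, regular admissible controls and simple admissible controls give the same infimum.*

The proof is in the Appendix. The next example shows that finite moments cannot replace boundedness in this theorem.

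**Example 2.1.** Let $T=2$, $U=\mathbb R^2$, $x\equiv\xi\sim N(0,1)$, and

$$-dy=\mathbf 1_{t>1}v_2\,dt-z\,dB,\quad y_2=0,\qquad dY=\mathbf 1_{t\le1}y\,dt+d\tilde w,\qquad J=\mathbb E\int_1^2(v_{1,t}-\xi)^2dt .$$

Here $f^0=0$, so $x^0$ can be omitted from the process $\Xi$ in the proof of Lemma A.4. For a simple control the drift of $Y$ is then a bounded functional of $Y$. By Girsanov's theorem $Y$ is independent of $\xi$, and $J\ge1$.

Now put $\sigma=\operatorname{sign}\xi$ and $\mu_t=(1-t)^{-2}$. On $[0,1)$ solve $dA=(\sigma-\mu)A\,dt+d\tilde w$ with $A_0=1$, and let $\tau$ be the first zero of $A$. With $I_t=\int_0^t(\mu-\sigma)dr$ we have $A_t=e^{-I_t}(1+\int_0^te^{I}d\tilde w)$. The reflection principle gives

$$\mathbb P(\tau>t\mid\sigma)\le\Big(\int_0^te^{2I_r}dr\Big)^{-1/2}.$$

Thus $\tau<1$, and $(1-\tau)^{-1}$ has all moments. So does the martingale $M_t=\sigma+\int_0^{t\wedge\tau}(\mu+\sigma)d\tilde w$.

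Choose $v_2=M_1\mathbf 1_{t>1}$, so that $y=M$ on $[0,1]$. On $[0,\tau]$ the pair $(A,\hat M)$, with $\hat M=M-\sigma A$, satisfies

$$dA=dY-(\hat M+\mu A)dt,\qquad d\hat M=\mu(dY-\hat M\,dt)-A\,dt,\qquad (A_0,\hat M_0)=(1,0).$$

This linear system involves only $Y$. Hence $\tau$ and $M_1=\hat M_\tau$ are $\mathscr F^Y_1$-measurable. Since $\mathbb E[\xi Y_1]=\mathbb E|\xi|>0$, a suitable multiple $v_1$ of $Y_1\mathbf 1_{t>1}$ gives $J<1$. The resulting control is admissible and has all moments, yet its cost lies strictly below the infimum over simple controls.

## 3 Optimality condition for Problem (MFC)

Fix a regular admissible control $u$ and drop the superscript $u$. The functions $l,\phi,\varphi$ and their gradients are evaluated along $u$. The first adjoint equation is that of [1]:

$$\begin{cases}
dk=(\beta^\top k+\bar\beta^\top\mathbb Ek)dt+(\gamma^\top k+\bar\gamma^\top\mathbb Ek)dB,\qquad k_0=-\varphi_y,\\
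-dp=\big(a^\top p+l_x-\alpha^\top k+\mathbb E[\bar a^\top p+l_{\bar x}-\bar\alpha^\top k]\big)dt-q\,dB,\\
p_T=\phi_x-\rho^\top k_T+\mathbb E[\phi_{\bar x}-\bar\rho^\top k_T].
\end{cases}\tag{7}$$

It is decoupled and has a unique square-integrable solution. The part of the Hamiltonian of [1] that depends on the control is

$$H_t(\nu)=\langle p_t,b(t,\nu)\rangle-\langle k_t,\psi(t,\nu)\rangle+l(t,x_t,\mathbb Ex_t,\nu).$$

If $\theta\equiv0$, put $\kappa=0$. Otherwise the state and the solution of (7) have moments of all orders, and we define

$$R_1=\int\big(\langle\bar a^\top\mathbb Ep-\bar\alpha^\top\mathbb Ek,x\rangle-\langle\mathbb Ek,\bar\beta y+\bar\gamma z\rangle\big)dt-\langle\bar\rho^\top\mathbb Ek_T,x_T\rangle,$$

$$R_2=\int\big(l+\langle\mathbb El_{\bar x},x\rangle\big)dt+\phi+\langle\mathbb E\phi_{\bar x},x_T\rangle .$$

Let $\tilde Q$ be the integrand of $\tilde w$ in the martingale representation of $R_1+R_2$. The second adjoint equation is

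$$\begin{cases}
d\kappa=(\beta^\top\kappa+F^\top\lambda)dt+(\gamma^\top\kappa+G^\top\lambda)dB,\qquad\kappa_0=0,\\
\lambda=\tilde Q+\tilde z^\top(\kappa-k).
\end{cases}\tag{8}$$

**Theorem 3.1.** *Assume (A1)–(A3). Let $u$ be a regular admissible control that is optimal, or merely satisfies $J[u]\le J[v]$ for every simple admissible $v$. If $\theta\not\equiv0$, then (8) has a unique continuous solution, and $\sup_t|\kappa_t|\in L^{\mathfrak p}$ for some $\mathfrak p>1$. In all cases, with*

$$\mathcal H_t(\nu)=H_t(\nu)+\langle\kappa_t,\theta(t,\nu)\rangle,$$

*we have, for almost every $t$, almost surely,*

$$\mathbb E\big[\mathcal H_t(u_t)\mid\mathscr F^Y_t\big]=\min_{\nu\in U}\mathbb E\big[\mathcal H_t(\nu)\mid\mathscr F^Y_t\big].\tag{9}$$

Conditional expectations in (9) are taken with a regular conditional distribution of $(x_t,k_t,p_t,\kappa_t)$.

**Proof.** We use (B1)–(B3) and Lemmas A.1–A.3 of the Appendix. If $\theta\equiv0$, omit Steps 1 and 4 and take $e=0$, $M=0$ below. Only second moments are then needed.

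*Step 1: Integrability of $\kappa$.* Equation (8) is linear, and its coefficients are a.s. square integrable in time. It therefore has a unique continuous solution, which lies in $V$ by the definition of $V$. Put $\lambda^0=\tilde Q-\tilde z^\top k$. This process is square integrable, and $\lambda=\lambda^0+\tilde\zeta^\top\kappa$. Lemma A.1 gives $[\zeta]_2<\infty$.

Let $\tau_n=T\wedge\inf\{t:|\kappa_t|\ge n\}$. Suppose that $X'=(\eta',\zeta')$ has $N_0(X')\in L^2$ and solves

$$-d\eta'=(\mathcal LX'+\tilde\zeta\,SX'+\vartheta)dt-\zeta'dB$$

on $[0,\tau_n]$. Itô's formula gives

$$\mathbb E\langle\kappa_{\tau_n},\eta'_{\tau_n}\rangle=\mathbb E\int_0^{\tau_n}\big(\langle\lambda^0,SX'\rangle-\langle\kappa,\vartheta\rangle\big)dt.\tag{10}$$

Take $\vartheta=0$ and any bounded $V$-valued $\mathscr F_{\tau_n}$-measurable terminal value $h$. By Lemma A.1, the right side is at most $C\|h\|_{\mathfrak q}$, with $C$ and $\mathfrak q$ independent of $n$. Hence $\|\kappa_{\tau_n}\|_{\mathfrak q'}\le C$ for the conjugate exponent $\mathfrak q'$. It follows that $\mathbb P(\sup|\kappa|\ge n)\le Cn^{-\mathfrak q'}$, so $\sup|\kappa|\in L^{\mathfrak p}$ for $1<\mathfrak p<\mathfrak q'$.

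*Step 2: A spike variation that preserves the observation.* Fix $\nu\in U$, $t_0<T$, and an $\mathscr F^Y$-predictable set $\mathcal A$ on which $u$ is bounded. Let $v^\varepsilon=\nu$ on $\mathcal A\cap([t_0,t_0+\varepsilon]\times\Omega)$, and $v^\varepsilon=u$ elsewhere. The symbol $\Delta$ denotes the change in a function caused by replacing $u$ with $v^\varepsilon$, all other arguments being fixed.

Since $[\Delta\theta]_1\le C\varepsilon$, Lemma A.2(a) with $\chi=0$ gives a tilt $e$ for small $\varepsilon$. If $X^\varepsilon$ solves (4) for $v^\varepsilon$ on the tilted basis, and $\delta X=X^\varepsilon-X$, then

$$e=S\,\delta X,\qquad [e]_2+\|\delta X\|_*\le C\varepsilon.\tag{11}$$

By (5) and (11), the process $\bar Y$ for $v^\varepsilon$ on the tilted basis is exactly $\bar Y^u$. Thus $v^\varepsilon$ is a regular weak control with $O=Y^u$. By Theorem 2.1, its cost satisfies

$$J^\varepsilon\ge J[u].\tag{12}$$

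*Step 3: Expansion of the cost.* Let $L$ be the density process of the tilt, and put $M=L_T-1$. From $L_t-1=\int_0^tL\,e^\top d\tilde w$, (B1)–(B3) and the Burkholder–Davis–Gundy inequality, for each fixed $\mathfrak p<\infty$,

$$\big\|\sup_t|L_t-1|\big\|_{\mathfrak p}=O(\varepsilon),\qquad\Big\|M-\int e^\top d\tilde w\Big\|_2=O(\varepsilon^2),\qquad\mathbb EL_T^{-3}=O(1).\tag{13}$$

Let $(x^\varepsilon,y^\varepsilon,z^\varepsilon)$ be the state on the tilted basis, and let $\delta x,\delta y,\delta z$ be its differences from $(x,y,z)$. Lemma A.3(a) and Hölder's inequality give

$$\sup_t\big(|\delta x_t|+|\mathbb E^ex^\varepsilon_t-\mathbb Ex_t|\big)\le C\varepsilon,\qquad\|\delta y_0\|_2+\|N_0(\delta y,\delta z)\|_{3/2}\le C\varepsilon.\tag{14}$$

When $e=0$, the exponent $3/2$ can be replaced by $2$. Under $\mathbb P$ the differences satisfy $\delta x_0=0$ and

$$\begin{aligned}
d\,\delta x&=\big(a\,\delta x+\bar a\,\mathbb E\delta x+\Delta b+\bar a\,\mathbb E[Mx^\varepsilon]\big)dt,\\
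-d\,\delta y&=\big(\alpha\,\delta x+\bar\alpha\,\mathbb E\delta x+\beta\,\delta y+\bar\beta\,\mathbb E\delta y+\gamma\,\delta z+\bar\gamma\,\mathbb E\delta z\\
&\qquad+\Delta\psi+\tilde z^\varepsilon e+\mathbb E[M(\bar\alpha x^\varepsilon+\bar\beta y^\varepsilon+\bar\gamma z^\varepsilon)]\big)dt-\delta z\,dB,\\
\delta y_T&=\rho\,\delta x_T+\bar\rho\,\mathbb E\delta x_T+\bar\rho\,\mathbb E[Mx^\varepsilon_T].
\end{aligned}$$

Set

$$I=\mathbb E\Big[\int\langle l_x+\mathbb El_{\bar x},\delta x\rangle dt+\langle\phi_x+\mathbb E\phi_{\bar x},\delta x_T\rangle+\langle\varphi_y,\delta y_0\rangle\Big].$$

Apply Itô's formula to $\langle p,\delta x\rangle+\langle k,\delta y\rangle$. By (11), (13) and (14), removing the superscript $\varepsilon$ in terms containing $M$ or $e$ costs $O(\varepsilon^2)$. We obtain

$$I=\mathbb E\int\big(\langle p,\Delta b\rangle-\langle k,\Delta\psi+\tilde ze\rangle\big)dt+\mathbb E[MR_1]+O(\varepsilon^2).\tag{15}$$

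Let $\mathcal C^\varepsilon$ and $\mathcal C$ be the sums of the running and terminal costs along $v^\varepsilon$ and $u$. Then

$$J^\varepsilon-J[u]=\mathbb E[\mathcal C^\varepsilon-\mathcal C]+\mathbb E[M\mathcal C^\varepsilon]+\mathbb E[\varphi(y_0^\varepsilon)-\varphi(y_0)].$$

Assumption (A2) and (14) give $\mathbb E[M(\mathcal C^\varepsilon-\mathcal C)]=O(\varepsilon^2)$. Evaluating $\Delta l$ at the perturbed state changes its integral by $O(\varepsilon^2)$ in mean. Also,

$$\mathbb E^ex^\varepsilon-\mathbb Ex=\mathbb E\delta x+\mathbb E[Mx]+O(\varepsilon^2).$$

A first-order Taylor expansion in the state, with dominated convergence, now yields

$$J^\varepsilon-J[u]=I+\mathbb E\int\Delta l\,dt+\mathbb E[MR_2]+o(\varepsilon).$$

By (13), $\mathbb E[M(R_1+R_2)]=\mathbb E\int\langle\tilde Q,e\rangle dt+O(\varepsilon^2)$. Together with (15), this gives

$$J^\varepsilon-J[u]=\mathbb E\int\big(\Delta H+\langle\lambda^0,e\rangle\big)dt+o(\varepsilon).\tag{16}$$

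*Step 4: Elimination of $e$.* Under $\mathbb P$, the pair $\delta X$ solves the equation preceding (10), with zero terminal value and $\vartheta=\Delta\theta+\delta\tilde\zeta\,e$. Let $n\to\infty$ in (10). Step 1, (11) and (B1) justify dominated convergence and show that $\mathbb E\int|\kappa||\delta\tilde\zeta||e|dt=O(\varepsilon^2)$. Therefore

$$\mathbb E\int\langle\lambda^0,e\rangle dt=\mathbb E\int\langle\kappa,\Delta\theta\rangle dt+O(\varepsilon^2).\tag{17}$$

*Step 5: Conclusion.* Combining (12), (16) and (17), we get

$$\int_{t_0}^{t_0+\varepsilon}\mathbb E\big[\mathbf 1_{\mathcal A}(\mathcal H_t(\nu)-\mathcal H_t(u_t))\big]dt\ge o(\varepsilon).$$

The integrand is integrable in $t$, so it is nonnegative a.e. by Lebesgue's differentiation theorem. Choose for $\mathcal A$ the set where $|u|\le N$ and the $\mathscr F^Y$-predictable projection of $\mathcal H(\nu)-\mathcal H(u)$ is negative, and let $N\to\infty$. This proves the required inequality for each fixed $\nu$. The conditional Hamiltonian is continuous in $\nu$, so a countable dense subset of $U$ gives (9). ∎

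**Corollary 3.1.** *Assume (A1), (A2) and $F=G=0$. Every optimal control satisfies (9) with $\mathcal H=H$. For the model of [1], this also holds for controls that are optimal only in the smaller admissible class used there.*

**Proof.** Here $\theta\equiv0$. In the model of [1], $\bar Y^v$ differs from the uncontrolled observation by a deterministic function. Simple admissible controls are bounded and adapted to both $\bar Y^v$ and $Y^v$, so they belong to the class of [1]. Theorem 3.1 applies. ∎

If $U$ is convex and the data are differentiable in $\nu$ as in [1], differentiating along the segment from $u_t$ to $\nu$ recovers the variational inequality of [1, Theorem 3.1].

## 4 An LQ case of Problem (MFC)

Let $T=2$, $m=d_2=1$, $U=\mathbb R\times[-1,1]$, and $x\equiv\xi\sim N(0,I_2)$. Put

$$f_t=\big(1,\sqrt3(1-2t)\big),\qquad\mathbf a=\Big(\frac12,\frac1{2\sqrt3}\Big)^\top,\qquad\mathbf d=\Big(\frac14,-\frac1{4\sqrt3}\Big)^\top .$$

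The components of $f$ are orthonormal in $L^2(0,1)$, and $f_t\mathbf a=1-t$.

**Problem (MFLQ).** Minimize

$$J[v]=\mathbb E\int_1^2\big((v_1-\xi_1)^2+2v_2^2+v_2\langle\mathbf d,\xi\rangle\big)dt$$

over admissible controls, subject to

$$-dy=\mathbf 1_{t>1}v_2\,dt-z\,dB,\quad y_2=0,\qquad dY=\mathbf 1_{t\le1}(f\xi+y)dt+d\tilde w.$$

**Proposition 4.1.** *The regular control $u_t=\mathbf 1_{t>1}(Y_1/2,0)$ is optimal for Problem (MFLQ). It violates (9), and the corresponding variational inequality, if $\mathcal H$ is replaced by $H$.*

**Proof.** Let $v$ be admissible and put $A=\int_1^2v_{2,t}dt$. Then $y_t=\mathbb E[A\mid\mathscr F_t]$ for $t\le1$. Define

$$W=\int_0^1f^\top d\tilde w,\qquad Z=\int_0^1f^\top y\,dt,\qquad E=\xi-\frac12\int_0^1f^\top dY=\frac{\xi-W-Z}2,$$

and $\hat E=\mathbb E[E\mid\mathscr F^Y_2]$. Bessel's inequality gives $\|Z\|_2\le\|A\|_2$.

Let $\mathbb P^0$ be the tilt by $-y\mathbf 1_{t\le1}$. Under $\mathbb P^0$, the pair $(E,Y)$ is Gaussian and uncorrelated, with $E\sim N(0,I_2/2)$. Hence

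$$\mathbb E^0\exp\big(2\langle\hat E,E\rangle-|\hat E|^2\big)=1.$$

Jensen's inequality under $\mathbb P$ gives

$$\mathbb E|\hat E|^2\le\mathbb E\log\frac{d\mathbb P}{d\mathbb P^0}=\frac12\mathbb E\int_0^1y^2dt\le\frac12\mathbb EA^2.\tag{18}$$

Next, $W_1=\tilde w_1$ and $\int_0^1\tilde w_tdt=\langle\mathbf a,W\rangle$. Using the martingale property of $y$ and $W=\xi-2E-Z$, we find

$$\mathbb E[(\xi_1-W_1)Z_1]=\mathbb E[A(\xi_1-\langle\mathbf a,W\rangle)]=2\,\mathbb E[A\langle\mathbf d,\xi\rangle]+\mathbb E[A\langle\mathbf a,2\hat E+Z\rangle].$$

By (18), the last term is at most $\frac{\sqrt2+1}{\sqrt3}\mathbb EA^2\le2\,\mathbb EA^2$. For $t>1$ it follows that

$$\begin{aligned}
\mathbb E(v_{1,t}-\xi_1)^2&\ge\mathbb EE_1^2-\mathbb E\hat E_1^2\\
&\ge\frac12-\frac12\mathbb E[(\xi_1-W_1)Z_1]-\frac12\mathbb EA^2\\
&\ge\frac12-\mathbb E[A\langle\mathbf d,\xi\rangle]-\frac32\mathbb EA^2 .
\end{aligned}$$

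Thus $J[v]\ge\frac12+\frac12\mathbb E\int_1^2v_2^2dt$. Under $u$ we have $y=z=0$, so $u$ is admissible and $J[u]=\frac12$.

For $t>1$, the derivative of $\mathbb E[H_t(\nu)\mid\mathscr F^Y_t]$ in $\nu_2$ at $u_t$ is $\langle\mathbf d,\xi-E\rangle$. This is a nondegenerate Gaussian variable, although $u_{2,t}=0$ is interior to $[-1,1]$. ∎

The correction can be computed explicitly here. We have $k=0$, $R_1=0$ and $R_2=(\xi_1-\tilde w_1)^2/4$, so $\tilde Q_t=-\frac12(\xi_1-\tilde w_t)$ on $[0,1]$. For $t>1$, equation (8) gives $\kappa_t=-\langle\mathbf d,\xi\rangle-\langle\mathbf a,E\rangle$. Consequently

$$\mathbb E[\mathcal H_t(\nu)\mid\mathscr F^Y_t]=(\nu_1-Y_1/2)^2+2\nu_2^2+\tfrac12,$$

which is minimized at $u_t$, as Theorem 3.1 requires.

## 5 Concluding remarks

The necessary condition of [1] extends to observations of the backward state, under (A3) and regularity, once the term $\langle\kappa,\theta\rangle$ is added to the Hamiltonian. Convexity of the control domain and differentiability in the control are not needed.

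Three points remain open. (1) Assumption (A3) is used in Lemma A.1, and we do not know whether the theorems hold without it. (2) Example 2.1 shows that regularity cannot be dropped from Theorem 2.1, but it does not decide whether irregular optimal controls satisfy (9). (3) We give no general existence or sufficiency result.

## Appendix

We prove four lemmas and then Theorem 2.1. The following facts hold on any filtered space carrying a Brownian motion with the representation property. For (B1)–(B3) see [12, Chapters 2 and 3], and for (B4) see [13, Lemmas 1.4 and 1.6].

- **(B1)** $\mathbb E[(\int_t^T|A|dr)^n\mid\mathscr F_t]\le n![A]_1^n$ for all integers $n\ge1$.
- **(B2)** If $[\mu]_2\le K$, then $Z=\mathcal E(\int\mu^\top dB)$ is a martingale and $\mathbb E[(Z_T/Z_t)^{\mathfrak p}\mid\mathscr F_t]\le C$. Here $\mathfrak p>1$ and $C$ depend only on $K$. Any prescribed $\mathfrak p$ is allowed if $K$ is small enough.
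- **(B3)** In that situation the norms $[\cdot]_2$ under $\mathbb P$ and $Z_T\cdot\mathbb P$ are equivalent, with constants depending only on $K$.
- **(B4)** For $1\le\mathfrak q<\infty$ and continuous $\eta$,
$$\Big\|\Big(\int|A|^2|\eta|^2dt\Big)^{1/2}\Big\|_{\mathfrak q}\le C[A]_2\big\|\sup|\eta|\big\|_{\mathfrak q},\qquad\Big\|\int|A||\zeta|dt\Big\|_{\mathfrak q}\le C[A]_2\Big\|\Big(\int|\zeta|^2dt\Big)^{1/2}\Big\|_{\mathfrak q}.$$

Lemmas A.1 and A.2 hold on any such space. Their inputs and terminal values lie in $V$, as do the columns of $A$ below. The solutions then lie in $V$ as well.

**Lemma A.1.** *Let $A$ be an $m\times d_2$ matrix process with $[A]_2\le K$. There are an integer $\mathfrak q\ge2$ and a constant $C$, depending only on $K$ and the coefficients, with the following property. If $|h|+\int|\vartheta|dt\in L^{\mathfrak q}$, then*

$$-d\eta=(\mathcal LX+A\,SX+\vartheta)dt-\zeta\,dB,\qquad\eta_T=h,\tag{19}$$

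*has a unique solution with $N_0(X)\in L^{\mathfrak q}$, and*

$$\mathbb E[N_t(X)^{\mathfrak q}\mid\mathscr F_t]\le C\,\mathbb E\Big[\Big(|h|+\int_t^T|\vartheta|dr\Big)^{\mathfrak q}\,\Big|\,\mathscr F_t\Big].\tag{20}$$

*For $h=0$ we have $\|X\|_*\le C[\vartheta]_1$. The terminal time may be replaced by a stopping time without changing the constants.*

**Proof.** First consider $-d\eta=(A\,G\zeta+\vartheta)dt-\zeta\,dB$ on any subinterval, and put $\Gamma=|h|+\int|\vartheta|dt$ for that interval. By (A3), the components $\eta^\circ=\mathbf e^\top\eta$ and $\zeta^\circ=\mathbf e^\top\zeta$ satisfy the closed scalar equation

$$-d\eta^\circ=(\zeta^\circ\mu+\mathbf e^\top\vartheta)dt-\zeta^\circ dB,\qquad\mu^j=\mathbf e^\top AG^j\mathbf e .$$

Girsanov's theorem solves it uniquely. By (B2), $|\eta^\circ_t|\le C\,\mathbb E[\Gamma^{\mathfrak q_0}\mid\mathscr F_t]^{1/\mathfrak q_0}$ for some $\mathfrak q_0<\infty$. Fix an integer $\mathfrak q>\mathfrak q_0$, and write $\eta_*=\sup|\eta^\circ|$. Doob's inequality gives $\|\eta_*\|_{\mathfrak q}\le C\|\Gamma\|_{\mathfrak q}$.

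After localization, Itô's formula for $|\eta^\circ|^2$ gives

$$\int|\zeta^\circ|^2dt\le C\Big(\eta_*^2+\eta_*\Gamma+\int|\mu|^2|\eta^\circ|^2dt+\Big|\int\eta^\circ\zeta^\circ dB\Big|\Big).$$

Take $L^{\mathfrak q/2}$ norms and use (B4) and the Burkholder–Davis–Gundy inequality. This yields $\|(\int|\zeta^\circ|^2dt)^{1/2}\|_{\mathfrak q}\le C\|\Gamma\|_{\mathfrak q}$.

The term $A\,G\zeta$ depends only on $\zeta^\circ$, so it is now known, and (B4) gives $\|\int|A\,G\zeta|dt\|_{\mathfrak q}\le C\|\Gamma\|_{\mathfrak q}$. Martingale representation then solves the vector equation uniquely, with the same type of bound.

On an interval of length $\ell$, the remaining terms of (19) satisfy

$$\Big\|\int|\mathcal LX+AF\eta|dt\Big\|_{\mathfrak q}\le C\sqrt\ell\,\|N(X)\|_{\mathfrak q},$$

by Cauchy–Schwarz and (B4), where $N$ is taken over that interval. A contraction argument on short intervals, followed by concatenation, proves existence, uniqueness and the unconditional estimate.

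Multiplying the equation on $[t,T]$ by indicators of sets in $\mathscr F_t$ gives (20), and (B1) then gives the bound on $\|X\|_*$. For a stopping time $\tau$, multiply the generator by $\mathbf 1_{[0,\tau]}$; the proof is unchanged. ∎

**Lemma A.2.** *Let $X$ solve (4) with a bounded input $\vartheta$. Let $\vartheta'$ be another bounded input, and let $\chi$ be $\mathbb R^{d_2}$-valued. We seek a tilt $e$ such that the solution $X'$ of (4) with input $\vartheta'$ on the tilted basis satisfies*

$$e=SX'-SX+\chi.\tag{21}$$

*(a) Suppose $[\zeta]_2\le K$. If $\sigma=[\vartheta'-\vartheta]_1+[\chi]_2$ is below a positive threshold depending only on $K$ and the coefficients, such a tilt exists with $[e]_2+\|X'-X\|_*\le C\sigma$.*

*(b) If $|\vartheta|$, $|\vartheta'|$ and $\int|\chi|^2dt$ are at most $K$, such a tilt exists with $[e]_2+\|X'\|_*\le C(K)$. For fixed $K$, we have $\mathbb E\int|e|^2dt\to0$ when $\int(|\vartheta'-\vartheta|+|\chi|^2)dt\to0$ in probability.*

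**Proof.** Write $\delta X=X'-X$. Under the original measure, the requirement is

$$-d\,\delta\eta=\big(\mathcal L\,\delta X+\vartheta'-\vartheta+(\tilde\zeta+\delta\tilde\zeta)(S\,\delta X+\chi)\big)dt-\delta\zeta\,dB,\qquad\delta\eta_T=0.\tag{22}$$

(a) Let $\mathcal G$ be the solution operator of (19) with $A=\tilde\zeta$ and $h=0$. Then (22) is the fixed-point equation for

$$\mathcal T(\delta X)=\mathcal G\big(\vartheta'-\vartheta+\tilde\zeta\chi+\delta\tilde\zeta(S\,\delta X+\chi)\big).$$

Since $[A_1A_2]_1\le[A_1]_2[A_2]_2$, Lemma A.1 gives

$$\|\mathcal TX_1\|_*\le C\big(\sigma+\sigma\|X_1\|_*+\|X_1\|_*^2\big),$$

$$\|\mathcal TX_1-\mathcal TX_2\|_*\le C\big(\sigma+\|X_1\|_*+\|X_2\|_*\big)\|X_1-X_2\|_* .$$

For small $\sigma$, the map $\mathcal T$ is a contraction on the ball of radius $2C\sigma$.

(b) On every basis, an input bounded by $K$ gives a solution of (4) with $\|\cdot\|_*\le K_1(K)$, by Lemma A.1 with $A=0$. Apply (a) successively $N$ times, with inputs $\vartheta+\frac iN(\vartheta'-\vartheta)$ and with $\chi/N$. Each step is performed on the basis produced by the preceding one. The hypotheses are pathwise, so $N$ can be chosen to depend only on $K$. The tilts add and the identities (21) telescope. At most $N$ applications of (B3) give the stated bound.

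Finally, regard (22) as (19) with $A=\tilde\zeta'$ and input $\vartheta'-\vartheta+\tilde\zeta'\chi$. By (B1) and Cauchy–Schwarz, the time integral of the norm of this input tends to zero in every $L^{\mathfrak q}$. Now (20) and (21) give the convergence. ∎

By (5) and (21), this change of control and basis has the effect

$$\bar Y'=\bar Y-\int_0^\cdot\chi\,dt.\tag{23}$$

**Lemma A.3.** *Let $v$ be a control on a basis, and let $v'$ be a control on its tilt by $e$, where $[e]_2\le K$. Let $L_T$ be the density. Assume that $e=0$ or that $\int|v|^2dt$ has all moments. Write $\Delta b=b(t,v')-b(t,v)$, and similarly $\Delta\psi$.*

*(a) Fix $\mathfrak p>1$ and put*

$$\varrho=\Big\|\int(|\Delta b|+|\Delta\psi|)dt\Big\|_{L^2(\mathbb P^e)}+\|L_T-1\|_{L^{\mathfrak p}(\mathbb P)}+\Big\|\Big(\int|e|^2dt\Big)^{1/2}\Big\|_{L^4(\mathbb P^e)}.$$

*With $C$ independent of $v'$ and $e$, the two states satisfy*

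$$\sup_t|\mathbb E^ex'_t-\mathbb Ex_t|\le C\varrho,\qquad\sup_t|\delta x_t|\le C\Big(\varrho+\int|\Delta b|dt\Big),\qquad\mathbb E^eN_0(\delta y,\delta z)^2\le C\varrho^2 .$$

*(b) Along a sequence $(v',e)$ as above, suppose $|v'|\le C+|v|$, $v'\to v$ in $dt\times d\mathbb P$-measure, and $\mathbb E\int|e|^2dt\to0$. Then the cost of $v'$ converges to that of $v$.*

**Proof.** (a) Put $\mathfrak m=\mathbb E^ex'-\mathbb Ex=\mathbb E^e\delta x+\mathbb E[(L_T-1)x]$. Then $d\,\delta x=(a\,\delta x+\bar a\,\mathfrak m+\Delta b)dt$, and Gronwall's inequality gives the first two bounds.

On the tilted basis, $(\delta y,\delta z)$ solves the linear mean-field backward equation with coefficients $\beta,\bar\beta,\gamma,\bar\gamma$. Its terminal value is $\rho\,\delta x_T+\bar\rho\,\mathfrak m_T$, and its input is

$$\alpha\,\delta x+\bar\alpha\,\mathfrak m+\Delta\psi+\tilde ze+\mathbb E[(L_T-1)(\bar\beta y+\bar\gamma z)].$$

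If $e\ne0$, the state for $v$ has all moments under $\mathbb P$, and hence under $\mathbb P^e$ by (B2). Hölder's inequality and the standard $L^2$ estimate give the last bound.

(b) The densities converge to $1$ in probability. By (B2) they converge in $L^{\mathfrak p}$ for some $\mathfrak p>1$. Dominated convergence, (B1) and Hölder's inequality give $\varrho\to0$.

By (a) and (A2), the sum of the running and terminal costs converges in probability and is dominated by $C(1+\sup|x|^2+\int|v|^2dt)$. It therefore converges in $L^1$ when $e=0$, and in every $L^{\mathfrak q}$ when $v$ has all moments. So its expectation under $\mathbb P^e$ converges. Finally $y_0'\to y_0$ in $L^2(\mathbb P)$, because the measures agree on $\mathscr F_0$. ∎

**Lemma A.4.** *Every simple control on a basis has the same cost as some simple admissible control.*

**Proof.** Let $(\mathbb P',B')$ be the basis, and put $s=SX^v$. Tilt by $-s$ to obtain $(\mathbb P^0,B^0)$. Then $d\bar Y^v=f^0x^0dt+d\tilde w^0$, and

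$$\Xi_t=\big(x^0_t,\bar Y^v_{t\wedge t_1},\dots,\bar Y^v_{t\wedge t_N}\big)$$

solves a linear equation with bounded deterministic coefficients and additive noise $B^0$. We can write $\theta(t,v_t)=\Theta(t,\Xi_t)$ with $\Theta$ bounded and Borel. Thus $X^v$ solves

$$-d\eta=\big(\mathcal LX+\tilde\zeta\,SX+\Theta(t,\Xi_t)\big)dt-\zeta\,dB^0,\qquad\eta_T=0.\tag{24}$$

*Step 1: $s$ is a bounded function of $(t,\Xi_t)$.* Let $\Xi^{t,o}$ solve the equation for $\Xi$ starting from $o$ at time $t$. Apply Lemma A.2(b), with $\vartheta=0$ and $\chi=0$, in the filtration of the increments of $B^0$ after $t$. This gives a solution $X^{t,o}$ of (24) driven by $\Xi^{t,o}$, with $\|X^{t,o}\|_*$ bounded uniformly. The value $\mathfrak u(t,o)=\eta^{t,o}_t$ is deterministic.

Consider two such solutions $X^1,X^2$ on $[t,T]$, allowing $X^v$ as one of them. Their difference satisfies

$$-d\,\delta\eta=\big(\mathcal L\,\delta X+\tilde\zeta^1S\,\delta X+\delta\tilde\zeta\,SX^2+\delta\Theta\big)dt-\delta\zeta\,dB^0 .$$

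The tilt by $SX^2$ removes the third term. Each sample is frozen before the control uses it, and differences of solutions of the equation for $\Xi$ solve a linear ordinary differential equation. Hence (6) gives

$$\int_t^T|\delta\Theta|dr\le C|\Xi^1_T-\Xi^2_T|\le C|\Xi^1_t-\Xi^2_t| .$$

By (B3) and (20), $|\eta^1_t-\eta^2_t|\le C|\Xi^1_t-\Xi^2_t|$.

It follows that $\mathfrak u$ is bounded and uniformly Lipschitz in $o$. Comparing $X^v$ with $X^{t,o}$ for rational $o$ gives $\eta^v_t=\mathfrak u(t,\Xi_t)$. Comparing $X^{t,o}$ with $X^{t',o}$ as $t'\downarrow t$ shows that $\mathfrak u$ is right-continuous in $t$, and hence jointly Borel.

For $t\le T-h$ define

$$\zeta^h_t=h^{-1}\mathbb E^0\big[\eta^v_{t+h}(B^0_{t+h}-B^0_t)^\top\mid\mathscr F_t\big].$$

This is a Borel function of $(t,\Xi_t)$. Subtracting $\mathfrak u(t+h,\mathbb E^0[\Xi_{t+h}\mid\mathscr F_t])$ from $\eta^v_{t+h}$ shows that $|\zeta^h|\le C$, uniformly in $h$.

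Insert (24) into the definition of $\zeta^h$. The martingale term contributes $\mathbb E^0[h^{-1}\int_t^{t+h}\zeta^v_rdr\mid\mathscr F_t]$, which tends to $\zeta^v$ in $L^1(dt\times d\mathbb P^0)$. The drift $\mathfrak f$ contributes at most $\mathbb E^0[\omega(h)\int|\mathfrak f|dt]$ in that norm, where $\omega$ is the modulus of continuity of $B^0$. This tends to zero by (B1). Therefore $\zeta^v_t$, and with it $s_t$, is a bounded Borel function of $(t,\Xi_t)$.

*Step 2: $v$ is adapted to $(\xi,B')$.* Let $\mathscr K_t$ be generated by $\xi$, the whole path of $w$, and $\tilde w^0$ up to time $t$. By Step 1 and Girsanov's theorem, $\tilde w'=\tilde w^0-\int_0^\cdot s\,dt$ is a $\mathscr K$-Brownian motion under $\mathbb P'$. Conditionally on $\mathscr K_{t_i}$, the process $\tilde w^0$ solves

$$d\tilde w^0_t=\mathfrak b(t,\tilde w^0_t)dt+d\tilde w'_t,\qquad t\in[t_i,t_{i+1}],$$

with a bounded Borel function $\mathfrak b$. Veretennikov's theorem [18] states that an equation with bounded Borel drift and identity diffusion matrix has a strong solution and satisfies pathwise uniqueness.

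By induction on $i$, $\tilde w^0_t$ is measurable with respect to $\xi$, the path of $w$, and $\tilde w'$ up to time $t$. The increments of $w$ after $t$ can be omitted, since they are independent of $\mathscr F_t$. Thus $\bar Y^v$ and $v$ are nonanticipating functionals of $(\xi,B')$.

*Step 3: Return to the original basis.* Apply the functional defining $v$ to $(\xi,B)$, and call the result $v^\sharp$. By uniqueness for (1) and (4), the joint law of control, state and $\bar Y$ is preserved. So $v^\sharp$ is simple and has the same cost.

On $[0,t_1]$ the control $v^\sharp$ is deterministic. If its path on $[0,t_i]$ is $\mathscr F^{Y^{v^\sharp}}_{t_i}$-measurable, then by (5) so is that of $\bar Y^{v^\sharp}$, and hence so is the path of $v^\sharp$ on $(t_i,t_{i+1}]$. Induction shows that $v^\sharp$ is admissible. ∎

**Proof of Theorem 2.1.** Let $v$ be a regular weak control, with $D$ and $O$ as in Definition 2.2. We make three successive approximations. In each, Lemma A.2(b) supplies the new basis, and Lemma A.3(b) gives convergence of the costs.

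First, fix $\nu_0\in U$ and put $\mathcal A_n=\{(t,\omega):\int_0^t|D|^2dr<n\}$. Let $D^n=D\mathbf 1_{\mathcal A_n}$. Let $v^n=v$ on $\mathcal A_n\cap\{|v|\le n\}$, and $v^n=\nu_0$ elsewhere. The process $O^n=\bar Y^v+\int_0^\cdot D^ndt$ agrees with $O$ until the integral $\int_0^t|D|^2dr$ reaches $n$. Afterwards $v^n$ and $D^n$ are constant, so both are adapted to $O^n$.

Use Lemma A.2(b) with $\vartheta'=\theta(t,v^n_t)$ and $\chi=0$; if $\theta\equiv0$, the tilt is zero. By (23), $v^n$ is a weak control on the new basis. We may therefore assume that $v$ and $\int|D|^2dt$ are bounded.

Second, keep $v$, replace $D$ by $D^n=D\mathbf 1_{|D|\le n}$, and take $\chi=D^n-D$. By (23), the process $O$ is unchanged. We may therefore assume that $D$ is bounded.

Third, approximate $v$ uniformly by controls adapted to $O$ with finitely many values $\nu_1,\dots,\nu_J\in U$. For such a control, let $\varpi$ be the simplex-valued process of indicators of these values. The pair $(\varpi,D)$ is an $L^2$ limit of step processes $(\varpi^n,D^n)$ whose value on $(t_i,t_{i+1}]$ is a Lipschitz function of $(O_{t_1},\dots,O_{t_i})$. This follows from delayed time averaging, martingale convergence and the density of Lipschitz functions. By projection, we keep $\varpi^n$ in the simplex and $D^n$ in a fixed ball.

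On each grid interval, play $\nu_1,\dots,\nu_J$ consecutively for the fractions of time given by $\varpi^n$. The switching times are Lipschitz in the samples, so the resulting policy satisfies (6). Its indicator process differs from $\varpi^n$, in time-averaged $\ell^1$ distance, by $2(1-\sum_j(\varpi^n_j)^2)$. This tends to zero in mean, because $\varpi$ takes its values at the vertices. A diagonal choice gives uniformly bounded controls $v^n\to v$ in measure, with $D^n\to D$ in $L^2$.

Apply Lemma A.2(b) with $\vartheta'=\theta(t,v^n_t)$ and $\chi=D^n-D$. On the new basis, (23) gives

$$O=\bar Y^{v^n}+\int_0^\cdot D^ndt .$$

Recursively, each $O_{t_i}$ is a Lipschitz function of $\bar Y^{v^n}_{t_1},\dots,\bar Y^{v^n}_{t_i}$. Hence $v^n$ is simple, and Lemma A.4 replaces it by a simple admissible control of equal cost.

The equality of the infima follows, since simple admissible controls are regular and admissible controls are weak. ∎

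## References

[1] G. Wang, H. Xiao, G. Xing. An optimal control problem for mean-field forward-backward stochastic differential equation with noisy observation. *Automatica* 86 (2017). arXiv:1509.03729.

[2] A. Bensoussan. *Stochastic Control of Partially Observable Systems*. Cambridge University Press, 1992.

[3] G. Wang, Z. Wu, J. Xiong. A linear-quadratic optimal control problem of forward-backward stochastic differential equations with partial information. *IEEE Trans. Automat. Control* 60 (2015).

[4] X. Li, S. Tang. General necessary conditions for partially observed optimal stochastic controls. *J. Appl. Probab.* 32 (1995).

[5] G. Wang, Z. Wu, J. Xiong. Maximum principles for forward-backward stochastic control systems with correlated state and observation noises. *SIAM J. Control Optim.* 51 (2013).

[6] Q. Meng, Q. Shi, M. Tang. Maximum principle of forward-backward stochastic differential system of mean-field type with observation noise. arXiv:1708.05663.

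[7] T. Nie, K. Yan. Extended mean-field control problem with partial observation. *ESAIM Control Optim. Calc. Var.* 28 (2022), 17.

[8] Y. Zheng, J. Shi. The global maximum principle for progressive optimal control of partially observed forward-backward stochastic systems with random jumps. arXiv:2108.10483.

[9] J. Shi, Z. Wu. Maximum principle for partially-observed optimal control of fully-coupled forward-backward stochastic systems. *J. Optim. Theory Appl.* 145 (2010).

[10] L. E. O. Svensson, M. Woodford. Indicator variables for optimal policy under asymmetric information. NBER Working Paper 8255 (2001).

[11] T. A. Lubik, C. Matthes, E. Mertens. Indeterminacy and imperfect information. Working paper (2019).

[12] N. Kazamaki. *Continuous Exponential Martingales and BMO*. Lecture Notes in Mathematics 1579, Springer, 1994.

[13] F. Delbaen, S. Tang. Harmonic analysis of stochastic equations and backward stochastic differential equations. *Probab. Theory Related Fields* 146 (2010). arXiv:0801.3505.

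[14] J. Jackson, G. Žitković. Existence and uniqueness for non-Markovian triangular quadratic BSDEs. *SIAM J. Control Optim.* 60 (2022).

[15] R. Tevzadze. Solvability of backward stochastic differential equations with quadratic growth. *Stochastic Process. Appl.* 118 (2008).

[16] P. Cheridito, K. Nam. BSDEs with terminal conditions that have bounded Malliavin derivative. *J. Funct. Anal.* 266 (2014).

[17] R. Buckdahn, J. Li, S. Peng. Mean-field backward stochastic differential equations and related partial differential equations. *Stochastic Process. Appl.* 119 (2009).

[18] A. Yu. Veretennikov. On strong solutions and explicit formulas for solutions of stochastic integral equations. *Math. USSR Sb.* 39 (1981).
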